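# Approximation of Continuous Hysteresis Operators by Sweeping Processes of Least Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the causal, rate-independent operators acting on continuous paths of finite length in $\mathbf R^d$, which are continuous for uniform convergence as long as the length stays bounded. We prove that, if $d\ge2$, each of them is a limit, uniformly on paths of bounded length, of real linear combinations of sweeping processes by translated convex polytopes of $\mathbf R^d$, each process having its own scalar product. Elastoplastic elements with an $N$-dimensional state span a dense subspace of these operators if and only if $N\ge\max(d,2)$. In dimension $d+1$ a single scalar product suffices, and the mean terminal positions of the swept points determine the law of any random continuous path starting from the origin, up to parametrization.

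## 1. INTRODUCTION

### 1a. *Formulation*

In plasticity and in magnetism, a material with memory is commonly represented by a superposition of simple elements. We ask how much such superpositions can represent.

Let $E$ be a Euclidean space of dimension $d\ge 1$, with scalar product $(\cdot\mid\cdot)$. Denote by $\mathcal C$ the space of continuous paths $w:[0,1]\to E$ with $w(0)=0$, under the uniform norm $\|\cdot\|$. Let $\mathcal B_R$ consist of the paths of length at most $R$, and let $\mathcal B$ be the union of the $\mathcal B_R$. A mapping $S$ of $\mathcal B$, or of $\mathcal C$, into $\mathcal C$ is *rate independent* if

$$S(w\circ\pi)=S(w)\circ\pi \tag{1.1}$$

for every continuous nondecreasing $\pi:[0,1]\to[0,1]$ with $\pi(0)=0$. The choice $\pi=\min(\cdot,t)$ shows that this includes causality. By a *hysteresis operator* we mean a rate-independent $S:\mathcal B\to\mathcal C$ which is continuous on every $\mathcal B_R$.

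An *element of dimension $N$* consists of an $N$-dimensional Euclidean space $H$, a linear mapping $L:E\to H$, and a *body* $K\subset H$, that is, a compact convex set with $0$ in its interior. Given $w$, let $q$ be the solution starting from $0$ of Moreau's sweeping process [13] by the moving set $Lw(t)-K$. Thus $q$ is continuous, of bounded variation, and

$$u=Lw-q\in K,\qquad \frac{dq}{|dq|}\in\partial\psi_K(u)\quad |dq|\text{-a.e.}, \tag{1.2}$$

where $\partial\psi_K$ is the outward normal cone. The *stress* of the element is $\sigma=L^*u$.

When $L$ is invertible, so that $N=d$, the element is an elastic-perfectly plastic *material*. Its strain is $w$, its elasticity tensor $L^*L$, its yield set $L^*K$, and its *plastic strain* $L^{-1}q$. The plastic strain solves the sweeping process by $w(t)-L^{-1}K$ in $E$ itself, for the scalar product $(L\,\cdot\mid L\,\cdot)$.

We use the following known facts. For $w\in\mathcal B$, Moreau [13, Propositions 2c, 2g, 3a, 3b] proves that $q$ exists and is unique, and that its variation over any interval is at most that of $Lw$. Moreover, if two such moving sets remain within Hausdorff distance $\epsilon$ of each other, then

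$$\|q-q'\|^2\le2\epsilon\,(\operatorname{var}Lw+\operatorname{var}Lw'). \tag{1.3}$$

Since $K$ has an interior point, (1.2) has a unique solution even for $w\in\mathcal C$, and this solution depends continuously on $w$ in the uniform norm [8, Chap. I; 12, Chap. 2]. Uniqueness implies (1.1).

Stresses and plastic strains are therefore hysteresis operators. So are their linear combinations, and the limits of these uniformly on every $\mathcal B_R$. Our problem is the converse.

*For which $N$, if any, is every hysteresis operator a limit of linear combinations of elements of dimension $N$?*

For $N=d=1$ these combinations are the Prandtl-Ishlinskii operators [1, 7, 8, 17]. They form a narrow class: they obey Masing's rules, and they forget every closed minor loop. The larger class of scalar Preisach operators, characterized by Mayergoyz [11], forgets in the same way. Vector versions of both models have long been used [6, 8, 11, 17], but to our knowledge the closed span of the vector elements has not been determined.

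General approximation theorems are known for other kinds of systems. Fliess [4] and Sussmann [16] approximate continuous causal mappings by bilinear control systems, whose dimension grows with the accuracy. Rachinskii [15] realizes the admissible transition graphs for a scalar input by planar gradient flows of a multi-well energy. Ortiz and Pedregal [14] study the opposite question of approximating elastoplastic laws themselves. In our problem the dimension is fixed, the sets are convex, and the elements do not interact.

The answer is that *approximation is always possible if and only if $N\ge\max(d,2)$*. As soon as $d\ge2$, the causality, rate independence and stability established in [13] thus characterize the closed linear span of the sweeping processes of $E$.

### 1b. *Invariant Functionals*

A functional $\varphi$ on paths is *invariant* if $\varphi(w\circ\pi)=\varphi(w)$ whenever $\pi$ in (1.1) is onto. If $S$ is rate independent, its terminal value $\Phi(w)=S(w)(1)$ is invariant, $\Phi(0)=0$, and

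$$S(w)(t)=\Phi\big(w(\min(\cdot,t))\big). \tag{1.4}$$

It is therefore enough to approximate terminal values. As in Cybenko's theorem on sigmoidal functions [3], we do so by examining the measures which annihilate the approximants.

### 1c. *Results of Part 2*

Picture a point caught between the two walls of a very sharp wedge. When the wedge is shaken, each push from either wall drives the point slightly toward the opening. Its position along the wedge then serves as a clock, which counts the total sliding. A small deformation of the walls, which we call a *probe*, advances or delays this clock by an amount that depends on what the input is doing as the point passes.

Sections 2a and 2b derive the equation of this clock. The main step is Proposition 2c. Differentiating once with respect to the strength of each probe produces a nested expression, because every probe changes the time at which the later ones are reached. Translating the later probes along the wedge and integrating removes the nesting. What remains is a *product* of increments of the input, obtained by linear operations alone. Proposition 2d shows that such products determine a measure.

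### 1d. *Results of Part 3*

Proposition 3a is the approximation theorem, and Proposition 3b shows that its condition on $N$ is necessary. A corollary is that, for $d\ge2$, the terminal stresses along finitely many distinct nonconstant rectifiable curves satisfy no linear relation common to all materials. In this sense Masing's rules have no multiaxial counterpart.

The last two sections use the fixed space $H=E\times\mathbf R$ and admit inputs of infinite length. Proposition 3c approximates every continuous rate-independent operator on $\mathcal C$, uniformly on compact sets. Proposition 3d states that mean terminal positions determine the law of a random continuous curve, without any moment assumption. It may be compared with the uniqueness theorems for the signature of a path [5] and for its normalized expectation [2]. Unlike the signature, the sweeping processes also detect the portions of a curve which are retraced.

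## 2. THIN CONVEX BODIES

### 2a. *Sweeping by an Interval*

Fix a unit vector $e\in E$ and a number $r>0$. For $w\in\mathcal C$ put $\alpha=(e\mid w)$. Let $p$ be the solution starting from $0$ of the sweeping process by $\alpha(t)+[-r,r]$, and let $k_+,k_-$ be its positive and negative variations. Write

$$a=\alpha-p,\qquad s=k_++k_-,\qquad \ell=s(1).$$

For $0\le\lambda\le\ell$, let $t_\lambda$ be the first instant at which $s=\lambda$. It is left continuous in $\lambda$. Put $\tau=t_\ell$. We shall see that $p$ is piecewise monotone. Let $\chi=\pm1$ be the sense of its motion just before $\tau$, with $\chi=0$ if $\ell=0$.

Let $J$ range over the closed subintervals of $[0,1]$ with rational ends, singletons included. We call $w$ *regular* for $(e,r)$ if:

(R1) on each $w(J)$, the function $(e\mid\cdot)$ attains its maximum at one point only, and likewise its minimum;

(R2) neither $r$ nor $2r$ is a difference of two of the numbers $\max_J\alpha$, $\min_J\alpha$, the intervals being possibly different.

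Condition (R1) implies that $w$ is constant on every interval where $\alpha$ is constant. For a given $w$ it holds for almost every $e$, because support functions are differentiable almost everywhere. Condition (R2) then excludes countably many $r$. Hence Fubini's theorem gives, for any finite measure on $\mathcal C$:

$$\text{for a.e. } e,\text{ for a.e. } r,\text{ almost every } w\text{ is regular for }(e,r). \tag{2.1}$$

We now move the ends of the interval. Let $g=(g_+,g_-)$ be continuous functions with $\|g\|=\max\|g_\pm\|\le r/4$. Suppose that $k^g_\pm$ are continuous, nondecreasing and null at $0$, and that $p^g=k_+^g-k_-^g$ and $a^g=\alpha-p^g$ satisfy

$$\pm a^g+g_\pm\le r,\qquad\text{with equality } dk_\pm^g\text{-a.e.} \tag{2.2}$$

Part (ii) below is a variant of the known formula for the directional derivative of a reflection map [10].

**PROPOSITION 2a.** (i) *The function $p$ is piecewise monotone. There is an integer $m$, depending only on $r$ and on a modulus of continuity of $w$, such that*

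$$\ell\le mr,\qquad \|p^g-p\|\le\|g\|,\qquad\|k^g_\pm-k_\pm\|\le2m\|g\|.$$

(ii) *Let $w$ be regular. Let $g=\delta^2g^\delta$, where $g^\delta\to g^*$ uniformly as $\delta\to0$. Suppose that, for $t\ge\tau$, $g^*(t)$ depends only on $w(t)$. Then*

$$\delta^{-2}\big(p^g(1)-p(1)\big)\to\chi\,g^*_\chi(\tau),$$

*the limit being zero if $\chi=0$.*

*Proof.* (i) Wherever $p^g-p>\|g\|$, one has $a^g+g_+<r$ and $a>-r$. There $k_+^g$ and $k_-$ are locally constant, so $p^g-p$ cannot increase. This and the symmetric argument give $\|p^g-p\|\le\|g\|$.

Likewise, if $p(t)-p(t')$ exceeds the oscillation of $\alpha$ on $[t',t]$, then $a(t)<r$, so $p$ cannot be increasing at $t$. With the symmetric statement, this shows that on any interval the oscillation of $p$ is at most that of $\alpha$.

Divide $[0,1]$ into $m$ intervals on which $\alpha$ oscillates by less than $r/2$. On each of them $a$ oscillates by less than $r$, so at most one of the two sets $\{\pm a\ge r/2\}$ is met. These sets carry $dk_\pm$ and $dk^g_\pm$. Hence, on each interval, $p$ and $p^g$ are monotone in the same sense, and their increments give those of $k_\pm$ and $k_\pm^g$. Adding over the intervals proves (i).

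(ii) If $\chi=0$, then $|\alpha|<r$ by (R2), so $p^g=0$ for small $\delta$. By symmetry it remains to treat $\chi=1$, in which case $a(\tau)=r$.

Choose a rational $t'<\tau$ such that $a>0$ on $[t',\tau]$. Then $p<p(1)$ on $[t',\tau[$. As $\alpha\le p+r$, the maximum of $\alpha$ over $[t',1]$ equals $\alpha(\tau)$ and is attained only at instants $t\ge\tau$. At those instants $w(t)=w(\tau)$ by (R1), hence $g^*(t)=g^*(\tau)$.

On $[\tau,1]$ one has $a=r+\alpha-\alpha(\tau)$, and (R2) prevents this from reaching $-r$. Consequently $k_-^g$ is constant on $[t',1]$ for small $\delta$, and (2.2) yields

$$p^g(1)=\max\Big\{p^g(t'),\ \max_{[t',1]}\,(\alpha-r+\delta^2g^\delta_+)\Big\}.$$

Since $p(t')<p(1)$, the second term is the larger one for small $\delta$. Its maximizers accumulate at maximizers of $\alpha$, so it equals $p(1)+\delta^2g^*_+(\tau)+o(\delta^2)$. ∎

Taking $g_\pm=\pm(e\mid w'-w)$ in (i) shows that $k_\pm$ depend continuously on $w$. The quantities introduced above are therefore Borel functions of $w$.

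### 2b. *The Limit Equation*

We use two types of elements.

*Type I*, for $d\ge2$. Choose a unit vector $e'\perp e$ and $\theta\in\,]0,1]$, and put $E_0=\{e,e'\}^\perp$.

*Type II.* Put $e'=0$, $\theta=0$ and $E_0=e^\perp$.

In both cases let $\beta=\theta(e'\mid w)$, and let $\gamma$ be the orthogonal projection of $w$ on $E_0$. For $0<\delta\le1$ set

$$H=\mathbf R\times\mathbf R\times E_0,\qquad Lw=(\alpha,\delta\beta,\gamma).$$

In type I, $L$ is invertible. In type II, whatever $e$, the space $H$ is identified isometrically with $E\times\mathbf R$ in such a way that $Lw=(w,0)$.

A *probe located in* a compact interval $J\subset\,]0,\infty[$ is a pair $F=(F_+,F_-)$ of smooth functions on $\mathbf R\times E_0$, bounded together with each of their derivatives, and vanishing outside $J\times E_0$. Given finitely many probes $F_j$ and real parameters $\kappa$ and $\eta=(\eta_j)$, put

$$h_\pm(x,b)=\frac\kappa2\big(x^2+|b|^2\big)-x-\sum_j\eta_j\int_0^xF_{j,\pm}(\xi,b)\,d\xi. \tag{2.3}$$

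There is $c_0>0$, depending on the probes, such that $h_\pm$ are convex and coercive when $|\eta|<c_0\kappa$. For these parameters

$$K=\big\{(v,\delta x,b)\in H:\ v+\delta^2h_+(x,b)\le r,\ \ -v+\delta^2h_-(x,b)\le r\big\} \tag{2.4}$$

is a body. We call $(H,L,K)$ a *thin element*, and write its state as $u=(a^\delta,\delta x^\delta,b^\delta)$.

For arbitrary $(\kappa,\eta)$, let $x$ be the solution of

$$x(t)=\beta(t)+\int_0^t(1-\kappa x)\,ds+\sum_j\eta_j\sum_\pm\int_0^tF_{j,\pm}(x,\gamma)\,dk_\pm. \tag{2.5}$$

With $s$ as the variable, this is an ordinary differential equation for $x-\beta$ on $[0,\ell]$. Its right member is measurable in $s$, and smooth in the unknown and in the parameters. Thus $x$ is a $C^\infty$ function of $(\kappa,\eta)$. Its derivatives are bounded when the parameters are bounded and $w$ ranges over a compact set.

**PROPOSITION 2b.** *Let $|\eta|<c_0\kappa$. As $\delta\to0$, one has $x^\delta(1)\to x(1)$, and, in type I,*

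$$L^{-1}q(1)\to p(1)e+\theta^{-1}\big(\beta(1)-x(1)\big)e'. \tag{2.6}$$

*If $w$ is regular, then in both types $\delta^{-2}\big(\sigma(1)-a(1)e-\gamma(1)\big)$ converges to*

$$Q=-\chi\,h_\chi\big(x(\tau),\gamma(\tau)\big)\,e+\theta x(1)\,e'-\sum_\pm\int_0^1\nabla_bh_\pm(x,\gamma)\,dk_\pm. \tag{2.7}$$

*For small $\delta$, the three converging quantities are bounded uniformly on any compact subset of $\mathcal C$.*

*Proof.* The origin satisfies both inequalities in (2.4) strictly. Hence the normal cones of $K$ are generated by the gradients $(\pm1,\delta\,\partial_xh_\pm,\delta^2\nabla_bh_\pm)$ of the active constraints, and these gradients are independent when both constraints are active. Decomposing $dq$ along them gives continuous nondecreasing functions $k^\delta_\pm$ such that

$$\begin{aligned}
a^\delta&=\alpha-k_+^\delta+k_-^\delta,\\
x^\delta&=\beta-\sum_\pm\int_0^{\cdot}\partial_xh_\pm(x^\delta,b^\delta)\,dk_\pm^\delta,\\
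b^\delta&=\gamma-\delta^2\sum_\pm\int_0^{\cdot}\nabla_bh_\pm(x^\delta,b^\delta)\,dk^\delta_\pm .
\end{aligned} \tag{2.8}$$

They satisfy (2.2) with $g_\pm=\delta^2h_\pm(x^\delta,b^\delta)$.

Let $w$ range over a compact set. Consider the largest initial interval on which $|g_\pm|\le r/4$. Proposition 2a(i), applied to the functions stopped at its end, bounds $k^\delta_\pm$ there. The gradients of $h_\pm$ grow at most linearly, so Gronwall's lemma bounds $x^\delta$ and $b^\delta$ there, independently of $w$ and $\delta$. Thus $g=O(\delta^2)$, and for small $\delta$ the interval is the whole of $[0,1]$. It follows that $k^\delta_\pm-k_\pm$, $a^\delta-a$ and $b^\delta-\gamma$ are uniformly $O(\delta^2)$.

Subtract (2.5) from the second line of (2.8). This gives

$$|x^\delta-x|(t)\le C\int_0^t|x^\delta-x|\,d(k_+^\delta+k_-^\delta)+C\delta^2+\sum_\pm\Big|\int_0^t\partial_xh_\pm(x,\gamma)\,d(k^\delta_\pm-k_\pm)\Big|.$$

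For a given $w$, the last integrands are fixed continuous functions, so the last sum tends to zero uniformly in $t$. Gronwall's lemma gives $\|x^\delta-x\|\to0$.

Finally,

$$\sigma=a^\delta e+\delta^2\theta x^\delta e'+b^\delta,$$

and in type I

$$L^{-1}q=(\alpha-a^\delta)e+\theta^{-1}(\beta-x^\delta)e'+\gamma-b^\delta.$$

The second formula gives (2.6). The first gives (2.7), by the third line of (2.8) and Proposition 2a(ii) with $g^*_\pm=h_\pm(x,\gamma)$. That proposition applies because $x-\beta$ is constant on $[\tau,1]$. ∎

### 2c. *Products of Increments*

We read the input against the clock in two ways. With $\phi(b)=b(1+|b|^2)^{-1/2}$, put for $0\le\lambda\le\ell$

$$Z(\lambda)=w(t_\lambda)-a(t_\lambda)e,\qquad Y(\lambda)=p(t_\lambda)e+\int_0^\lambda\phi\big(\gamma(t_\xi)\big)\,d\xi, \tag{2.9}$$

and keep both constant after $\ell$. The function $Z$ is left continuous and lies within $r$ of $w(t_\lambda)$. The function $Y$ is Lipschitz with ratio $2$. Both have the $e$-component $p(t_\lambda)$, which is piecewise affine on $[0,\ell]$ with slopes $\pm1$.

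**PROPOSITION 2c.** *Let $\mu$ be a finite $E$-valued Borel measure on a compact set $\mathcal K\subset\mathcal C$. Fix $e$, $e'$, $r$ and one of the two types, and suppose that $|\mu|$-almost every $w$ is regular. Make one of the following assumptions.*

(A) *$\int(\sigma(1)\mid d\mu)=0$ for all the thin elements of that type. In this case put $\nu=(e\mid\mu)$.*

(B) *The type is I, and $\int(L^{-1}q(1)\mid d\mu)=0$ for all its thin elements. In this case put $\nu=(e'\mid\mu)$.*

*Then, for $X=Z$ and for $X=Y$,*

$$\int_{\{\ell>c\}}\ \prod_{j=1}^n\big(m_j\mid X(\lambda_j')-X(\lambda_j)\big)\,d\nu=0 \tag{2.10}$$

*whenever $n\ge0$, $m_j\in E$ and $0<\lambda_1<\lambda_1'<\dots<\lambda_n<\lambda_n'<c$.*

The proof rests on a lemma. Take probes $F_1,\dots,F_{n+1}$ located in successive disjoint intervals $J_1,\dots,J_{n+1}$. Let the last one have the form $F_{n+1,\pm}(x,b)=f(x)$, and write $\Psi(x)=\int_{-\infty}^xf$. For real $z$ put

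$$A_j(z)=\sum_\pm\int_0^1F_{j,\pm}(s+\beta+z,\gamma)\,dk_\pm$$

and

$$G(z)=\begin{cases}A_{n+1}(z)\,(\chi e+\theta e')+\chi\,\Psi\big(\ell+\beta(\tau)+z\big)\,e&\text{in case (A)},\\ A_{n+1}(z)\,e'&\text{in case (B)}.\end{cases}$$

**LEMMA (2c).** *Suppose that $\sup_{\mathcal K}\|\beta\|<\rho$ and that the gaps between the $J_j$ are at least $2\rho$. Then*

$$\int A_1(0)\cdots A_n(0)\,\big(G(0)\mid d\mu\big)=0. \tag{2.11}$$

*Proof.* Let $Q$ be given by (2.7) in case (A), and let $Q=x(1)e'$ in case (B). The function

$$I(\kappa,\eta)=\int(Q\mid d\mu)$$

is smooth for all values of the parameters. It is constant on the cone $|\eta|<c_0\kappa$, by Proposition 2b and dominated convergence. Indeed, in case (A), $\mu$ annihilates the limit $a(1)e+\gamma(1)$ of $\sigma(1)$, hence also $Q$. In case (B) it annihilates the right member of (2.6), where only $x(1)$ depends on the parameters.

Differentiating at $(\kappa,0)$ and then letting $\kappa\downarrow0$, we obtain

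$$\partial_{\eta_1}\cdots\partial_{\eta_{n+1}}I(0,0)=0. \tag{2.12}$$

To compute this derivative, take $\kappa=0$ and write $x=s+\beta+y$. For small $\eta$ one has $\|\beta\|+\|y\|<\rho$. The probe $F_j$ then acts only while $s$ is at distance less than $\rho$ from $J_j$. These time intervals are disjoint and follow one another in the order of $j$.

Let $y_j$ be the value of $y(1)$ when all $\eta_i$ with $i>j$ vanish; thus $y_0=0$. The equation for $y$ on the $j$th time interval starts from $y_{j-1}$, so

$$\partial_{\eta_j}y_j\big|_{\eta_j=0}=A_j(y_{j-1}). \tag{2.13}$$

We claim that

$$\partial_{\eta_{n+1}}Q\big|_{\eta_{n+1}=0}=G(y_n). \tag{2.14}$$

In case (B) this is (2.13). In case (A), note that $\partial_{\eta_{n+1}}x(t)$ vanishes until $x$ has left $J_1,\dots,J_n$ for good. From then on, at $\kappa=\eta_{n+1}=0$, one has $\partial_xh_\pm=-1$ and $\partial_x\nabla_bh_\pm=0$ along $x$. Moreover $\nabla_bh_\pm$ does not involve $\eta_{n+1}$. The integral in (2.7) therefore has derivative zero. Since $y(\tau)=y(1)$, the derivative of $h_\chi(x(\tau),\gamma(\tau))$ is

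$$-A_{n+1}(y_n)-\Psi\big(\ell+\beta(\tau)+y_n\big),$$

and that of $x(1)$ is $A_{n+1}(y_n)$. This proves (2.14).

Define $G_{n+1}=G$ and $G_j=A_jG_{j+1}'$, the prime denoting $d/dz$. By (2.13), (2.14) and the chain rule, (2.12) is the case $j=1$ of

$$\int A_1(0)\cdots A_{j-1}(0)\,\big(G_j(0)\mid d\mu\big)=0. \tag{2.15}$$

Suppose (2.15) known for some $j\le n$ and for all families of probes satisfying our hypotheses. Translate $F_{j+1},\dots,F_{n+1}$ to the right by $z\ge0$. The hypotheses are preserved, $A_1,\dots,A_j$ are unchanged, and $G_{j+1}$ becomes $G_{j+1}(\cdot-z)$. Hence

$$\int A_1(0)\cdots A_j(0)\,\big(G'_{j+1}(-z)\mid d\mu\big)=0\qquad(z\ge0).$$

As $\ell$ and $\beta$ are bounded on $\mathcal K$, $G_{j+1}(-z)$ vanishes for large $z$. Integration with respect to $z$ gives (2.15) with $j+1$ in place of $j$. The case $j=n+1$ is (2.11). ∎

*Proof of the Proposition.* Fix the intervals $J_j$, and a number $\rho>0$ not exceeding half of any gap. The lemma applies in type II, and in type I when $\theta$ is small. It also applies after some of the first $n$ probes are deleted. We may therefore replace each $A_j(0)$ in (2.11) by any affine function of it with constant coefficients.

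The vector $G(0)$ vanishes unless $\ell>\min J_{n+1}-\rho$, and in that event $[0,\ell]$ contains $J_1,\dots,J_n$. Let $f_j$ be smooth and supported in $J_j$. On that event the following limits hold boundedly as $\theta\to0$:

$$\begin{aligned}
F_{j,\pm}&=\pm f_j(x): & A_j(0)&\to-\int f_j'(\lambda)\,\big(e\mid Z(\lambda)\big)\,d\lambda,\\
F_{j,\pm}&=f_j(x)\,g(b): & A_j(0)&\to\int f_j(\lambda)\,g\big(\gamma(t_\lambda)\big)\,d\lambda,\\
F_{j,\pm}&=f_j(x): & \theta^{-1}\Big(A_j(0)-\int f_j\Big)&\to\int f_j'(\lambda)\,\big(e'\mid Z(\lambda)\big)\,d\lambda.
\end{aligned}$$

Here $g$ is smooth and bounded with each of its derivatives. In type II the first two limits are equalities, and the third is not needed.

Let $m\in E_0$. Use the second line with $f_j'$ in place of $f_j$, and with $g=(m\mid\cdot)$ on a large ball; this produces $\int f_j'\,(m\mid Z)$. With $f_j$ itself and $g=(m\mid\phi)$, it produces $-\int f_j'\,(m\mid Y)$. Recall also that $(e\mid Y)=(e\mid Z)$ and $(e'\mid Y)=0$.

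Furthermore, $G(0)$ tends boundedly to $2\chi\Psi(\ell)e$ in case (A), and to $\Psi(\ell)e'$ in case (B). By multilinearity, for all $m_j\in E$,

$$\int\Psi(\ell)\prod_{j=1}^n\Big[\int f_j'(\lambda)\big(m_j\mid X(\lambda)\big)\,d\lambda\Big]\,d\tilde\nu=0,$$

where $\tilde\nu=\chi\nu$ in case (A) and $\tilde\nu=\nu$ in case (B).

Take for $f_j'$ the difference of two approximate unit masses placed just to the left of $\lambda_j'$ and of $\lambda_j$. Take for $f$ an approximate unit mass just to the right of $c$. Since $X$ is left continuous, we obtain (2.10) for $\tilde\nu$.

It remains to remove $\chi$ in case (A). Put $c_i=c+i\epsilon$, and let $D_i$ be the mean slope of $(e\mid X)$ on the middle third of $[c_i,c_{i+1}]$. Apply what has just been proved with one more factor, and with $c_{i+1}$ and $c_{i+2}$ in place of $c$. It follows that $\tilde\nu$ annihilates the product in (2.10) multiplied by

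$$\sum_{i\ge0}D_i\,\mathbf 1_{\{c_{i+1}<\ell\le c_{i+2}\}}.$$

This sum is bounded by $1$ and tends to $\chi\mathbf 1_{\{\ell>c\}}$ as $\epsilon\to0$. Since $\chi^2=1$ when $\ell>0$, (2.10) follows for $\nu$. ∎

### 2d. *Moments*

**PROPOSITION 2d.** *Let $\nu$ be a finite real measure. Let $\ell\ge0$ and $X\in C(\mathbf R_+,E)$ be measurable functions on its space, with $X(0)=0$ and $X$ constant after $\ell$. Suppose that the variation of $X$ on each $[0,c]$ is bounded by a constant $M_c$, and that (2.10) holds. Then the image under $(\ell,X)$ of the restriction of $\nu$ to $\{\ell>0\}$ is zero.*

*Proof.* By continuity, (2.10) extends to any nonoverlapping subintervals of $[0,c]$.

Consider a monomial $\prod_{j=1}^n(m_j\mid X(\lambda_j))$ with $|m_j|=1$ and $\lambda_j\le c$. Take a subdivision of $[0,c]$ containing the $\lambda_j$, and expand each factor as a sum of increments $\Delta X$. The terms involving $n$ distinct intervals have integral zero over $\{\ell>c\}$. The others total at most $n^2M_c^{n-1}\max|\Delta X|$, which tends boundedly to zero with the mesh. So every such monomial has integral zero over $\{\ell>c\}$.

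As $X$ is bounded on $[0,c]$, the Weierstrass theorem shows that the image of $\nu|_{\{\ell>c\}}$ under $X(\min(\cdot,c))$ is zero. By difference, the same is true of $\nu|_{\{c<\ell\le c'\}}$. The case $c=0$ follows by letting $c\downarrow0$ in $\nu(\ell>c)=0$.

Let $\ell_\epsilon$ be the greatest multiple of $\epsilon$ less than $\ell$. For every bounded continuous function $g$ we have shown that

$$\int_{\{\ell>0\}}g\big(\ell_\epsilon,X(\min(\cdot,\ell_\epsilon))\big)\,d\nu=0.$$

Let $\epsilon\to0$. ∎

## 3. APPROXIMATION AND UNIQUENESS

### 3a. *Approximation Theorem*

**PROPOSITION 3a.** *Let $S$ be a hysteresis operator, and let $R,\epsilon>0$.*

(i) *If $N\ge\max(d,2)$, there are finitely many elements of dimension $N$, whose bodies are polytopes, and signs such that their stresses satisfy*

$$\Big\|S(w)-\sum_i\pm\,\sigma_i(w)\Big\|\le\epsilon\qquad\text{for every } w\in\mathcal B_R. \tag{3.1}$$

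*If $N=d\ge2$, the elements may be chosen to be materials. If $N=d+1$, they may all have $H=E\times\mathbf R$ and $Lw=(w,0)$.*

(ii) *If $d\ge2$, the same approximation is achieved by a real linear combination of solutions of sweeping processes by moving polytopes $w(t)-K_i$ of $E$, each taken for a suitable scalar product on $E$.*

*Proof.* We begin with some reductions.

- Multiplying $L$ and $K$ by $c>0$ multiplies the stress by $c^2$, so real coefficients may be allowed in (3.1).
- By (1.3), any body may be replaced by a nearby polytope.
- The dimension of an element may be increased by taking the product of $K$ with a cube.

It thus suffices to show that the elements of either type have a dense span, and likewise the plastic strains of type I.

Let $\mathcal K\subset\mathcal C$ be the compact set of paths which are Lipschitz with ratio $R$. Every path of $\mathcal B_R$ has the form $w\circ\pi$ with $w\in\mathcal K$ and $\pi$ onto. By (1.4), we need only approximate $\Phi$ uniformly on $\mathcal K$. Let $\mu$ be an $E$-valued measure on $\mathcal K$ which annihilates the terminal values of the approximants under consideration. By the theorems of Hahn-Banach and Riesz, we must prove that $\int(\Phi\mid d\mu)=0$.

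Choose $e$, and a sequence $r\to0$, according to (2.1). In type I take any unit vector $e'\perp e$. Proposition 2c gives (2.10) with $X=Z$ for each of these $r$, and the measure $\nu$ does not depend on $r$.

Put $s_0(t)=\operatorname{var}(\alpha;0,t)$ and $\ell_0=s_0(1)$. By (R1), $w$ is constant wherever $s_0$ is. Hence $w=W\circ s_0$, where $W$ is continuous and has length at most $R$. We keep $W$ constant after $\ell_0$.

One has $s\le s_0$ and $\|p-\alpha\|\le r$. By the lower semicontinuity of the variation, $s\to s_0$ pointwise as $r\to0$. The convergence is uniform, since the functions are monotone and the limit is continuous. Consequently $\mathbf 1_{\{\ell>c\}}\to\mathbf 1_{\{\ell_0>c\}}$. For $\lambda<\ell_0$ and small $r$,

$$\big|Z(\lambda)-W(s_0(t_\lambda))\big|\le r,\qquad s_0(t_\lambda)\to\lambda.$$

Dominated convergence gives (2.10) for $(\ell_0,W)$.

By Proposition 2d, the image of $\nu|_{\{\ell_0>0\}}$ under $(\ell_0,W)$ is zero. Now $\Phi(w)=\Phi(W(\ell_0\,\cdot))$ by invariance, and this vanishes when $\ell_0=0$. Every scalar component $\varphi$ of $\Phi$ therefore satisfies $\int\varphi\,d\nu=0$.

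In case (A) this says that the vector $\int\varphi\,d\mu$ is orthogonal to almost every $e$. In case (B) it says that, for almost every $e$, this vector is orthogonal to all $e'\perp e$. Either way it is zero, and so $\int(\Phi\mid d\mu)=0$. ∎

**COROLLARY 3a.** *Let $d\ge2$, and let $w_1,\dots,w_n\in\mathcal B$ be nonconstant paths with distinct arc-length parametrizations. As the material varies, the vectors $(\sigma(w_1)(1),\dots,\sigma(w_n)(1))$ span $E^n$.*

*Proof.* We may suppose that the $w_i$ lie in $\mathcal K$. A linear relation is an annihilating measure $\mu$ carried by them. For almost every $e$, their pairs $(\ell_0,W)$ are distinct and have $\ell_0>0$. The preceding proof then gives $(e\mid\mu)=0$. ∎

*Remark.* Both signs are needed in (3.1), because every element satisfies $\int(\sigma\mid dw)=\frac12|u(1)|^2+\int(u\mid dq)\ge0$. The proof gives no bound on the number of terms. We do not know whether a single scalar product suffices in (ii).

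### 3b. *Necessity of the Dimension Condition*

**PROPOSITION 3b.** *If $N=1$ or $N<d$, there are a hysteresis operator $S$ and $R,\epsilon>0$ for which no elements of dimension $N$ satisfy (3.1).*

*Proof.* Fix a unit vector $v\in E$.

Suppose that $N=1$. Compare the polygonal paths with successive vertices $0,v$ and $0,v,0,v$. Let $K=[-r_-,r_+]$; by symmetry we may assume $z=Lv\ge0$. Along the second path the states at the vertices are

$$u_1=\min(z,r_+),\qquad u_2=\max(u_1-z,-r_-),\qquad u_3=\min(u_2+z,r_+).$$

As $u_1\le u_2+z\le z$, one has $u_3=u_1$. Thus no element distinguishes the two paths by its terminal stress. They are distinguished by the hysteresis operator

$$S(w)(t)=\Big[\max_{t'\le t''\le t}\big(v\mid w(t')-w(t'')\big)\Big]\,v.$$

Suppose now that $N<d$. We use a differential operator which annihilates all the approximants, as is done for ridge functions [9]. With a $d\times d$ matrix $V$ associate the polygonal path whose successive increments are the columns of $V$.

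The terminal stress of an element is a continuous function of $V$. It is unchanged when a multiple of a unit vector $\xi\in\ker L$ is added to any column. Cayley's operator $\Omega=\det(\partial/\partial V_{ij})$ is independent, up to sign, of the orthonormal basis of $E$. In a basis beginning with $\xi$, each of its monomials contains a derivative $\partial/\partial V_{1j}$. Hence $\Omega$ annihilates the terminal stress in the sense of distributions. The same holds for uniform limits of linear combinations of such stresses.

On the other hand, consider the hysteresis operator

$$S(w)(t)=\operatorname{vol}\big(\operatorname{conv}w([0,t])\big)\,v.$$

For $V$ near the identity its terminal value is $(\det V/d!)\,v$, and $\Omega\det V=d!$. So $S$ is not such a limit on $\mathcal B_{d+1}$. ∎

### 3c. *Inputs of Infinite Length*

In the remaining sections $H=E\times\mathbf R$ and $Lw=(w,0)$, so that only the body varies.

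**PROPOSITION 3c.** *Let $S:\mathcal C\to\mathcal C$ be continuous and rate independent. On every compact subset of $\mathcal C$, $S$ is a uniform limit of finite sums $\sum\pm\sigma_i$ of stresses of such elements.*

*Proof.* Adjoin to the compact set all its stopped paths; the resulting set $\mathcal K$ is compact. Let $\mu$ be a measure on $\mathcal K$ annihilating the terminal stresses. Choose $e$ and $r\to0$ according to (2.1), and put $\nu=(e\mid\mu)$. The components of $\Phi$ may be truncated without being changed on $\mathcal K$. As in Section 3a, it is then enough to prove

$$\int\varphi\,d\nu=0 \tag{3.2}$$

for every bounded continuous invariant $\varphi$ on $\mathcal C$ with $\varphi(0)=0$.

Apply Proposition 2c in type II, and then Proposition 2d with $X=Y$. The image of $\nu|_{\{\ell>0\}}$ under $(\ell,Y)$ is zero. Here $E_0=e^\perp$, the mapping $\phi$ is injective, and the left derivative of $Y$ has the $E_0$-component $\phi(\gamma(t_\lambda))$. So $Z(\lambda)$ is a Borel function of $(\ell,Y)$.

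Let $w_r$ be the path which starts from $0$, takes the value $Z(ir)$ at the instant $t_{ir}$ for each integer $i$ with $0\le ir<\ell$, is affine between these instants, and is constant after the last one. If $\ell=0$, then $w_r=0$. By invariance, $\varphi(w_r)$ depends only on the list of vertices, hence on $(\ell,Y)$. Therefore

$$\int\varphi(w_r)\,d\nu=0.$$

Between two consecutive instants $t_{ir}$, and after the last one, $s$ increases by at most $r$. On these intervals $\alpha=p+a$ oscillates by at most $3r$. By (R1) and compactness, the oscillation of $w$ on an interval tends to zero uniformly with that of $\alpha$. Since $|Z(ir)-w(t_{ir})|\le r$, it follows that $\|w_r-w\|\to0$ for almost every $w$. Dominated convergence yields (3.2). ∎

*Remark.* For $d\ge2$, we do not know whether materials suffice when the inputs have infinite length. The bound on the length was used in Section 3a in order to apply Proposition 2d to $W$.

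### 3d. *Determination of a Random Curve*

For a body $K\subset E\times\mathbf R$, let $\zeta_K(w)$ be the last coordinate of $u(1)$. Up to sign, it is the terminal height of the point swept by $(w(t),0)-K$. This is a bounded continuous invariant functional on $\mathcal C$.

**PROPOSITION 3d.** *Let $P_1,P_2$ be Borel probability measures on $\mathcal C$. If*

$$\int\zeta_K\,dP_1=\int\zeta_K\,dP_2$$

*for every body $K\subset E\times\mathbf R$, then $P_1$ and $P_2$ give the same integral to every bounded continuous invariant functional. That is, they induce the same law on unparametrized oriented curves, equipped with the Fréchet distance.*

*Proof.* Put $\nu=P_1-P_2$. We repeat Section 2c in type II, with the scalar quantities $Q=x(1)$ and $G=A_{n+1}$. Compactness served there only to dominate the integrands, and we check that it is not needed now.

Let $M=\max J_{n+1}$, and suppose that $0<\kappa\le1/(4M)$ and $|\eta|<c_0\kappa$. Outside $]0,M[$ one has $-\partial_xh_\pm=1-\kappa x$. As $\beta=0$, the second line of (2.8) shows that $0\le x^\delta\le1/\kappa$ for all $w$ and $\delta$. Since $\zeta_K=\delta x^\delta(1)$, Proposition 2b gives $\int x(1)\,d\nu=0$.

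For small $\eta$, equation (2.5) gives $dx/ds\ge\frac12$ as long as $x\le M$. After $s=2M$ that equation therefore reduces to $dx=(1-\kappa x)\,ds$, which does not increase the absolute value of any derivative with respect to $\eta$. So each $\eta$-derivative of $x(1)$ is bounded independently of $w$ and of $\kappa\in[0,1/(4M)]$. We may thus differentiate under the integral sign and then let $\kappa\downarrow0$. This gives (2.15) for $j=1$.

Because $\beta=0$, each $A_j(z)$ and each of its derivatives is bounded independently of $w$ and $z$. For every $w$, $G_{j+1}(-z)$ vanishes when $z$ is large. Dominated convergence justifies the induction leading to (2.11), where now $G(0)=\Psi(\ell)$.

The probes used for $X=Y$ do not depend on any bound for $w$, and $Y$ is uniformly Lipschitz. Hence (2.10) holds for $Y$. Choosing $e$ and $r$ according to (2.1), the argument of Section 3c gives (3.2). As $\nu$ has total mass zero, the condition $\varphi(0)=0$ may be dropped. ∎
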